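\documentclass[11pt,leqno]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\spec}{\operatorname{spec}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
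\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
 {\bfseries\Large Identification of the Heston model among all Markov\\[2mm]
  processes based on discrete time observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications\/}: 62M05, 60J35, 91G70, 47A55.}
\footnote{\textit{Key words and phrases\/}: Heston model, stochastic volatility, aliasing,
 embedding problem, Markov additive process.}

\vspace*{-8mm}

\begin{abstract}
We prove that the joint transition kernel of the variance and the log-price over one sampling
step determines the Heston model among all time-homogeneous Markov processes with
right-continuous paths on the same state space. This holds in the subcritical, critical and
supercritical cases, without the Feller condition, provided that the correlation lies in
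$(-1,1)$ and the drift vector is not constant. For almost every initial state, the same is true
for nonparametric one-factor stochastic volatility models whose factor is ergodic, whose price
has a noise of its own, and whose coefficients satisfy a Lyapunov condition.
\end{abstract}

\section{Introduction}

Stochastic volatility models are formulated in continuous time, but they are fitted to data
recorded at discrete times. Equally spaced data can reveal at most the transition kernel over
one sampling step. Hence it is important to know what this kernel says about the motion between
two observations.

Our main example is the model of Heston \cite{Hes},
\begin{align}\label{Heston}
 \begin{cases}
  \dd Y_t = (a - b Y_t)\,\dd t + \sigma_1\sqrt{Y_t}\,\dd W_t,\\
  \dd X_t = (\alpha-\beta Y_t)\,\dd t
   + \sigma_2\sqrt{Y_t}\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr),
 \end{cases}\qquad t\geq0,
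\end{align}
with $a,\sigma_1,\sigma_2>0$, $b,\alpha,\beta\in\RR$, $\varrho\in(-1,1)$ and independent
standard Wiener processes $W$ and $B$. We take the sampling step as the unit of time. In the
subcritical case $b>0$, Barczy, Pap and T.~Szab\'o \cite{BPS} estimate the coefficients of the
one-step conditional mean of $(Y,X)$, and then solve for $(a,b,\alpha,\beta)$. The second step,
like any parametric method, takes for granted that the process obeys \eqref{Heston} between the
observation times. We show that this already follows from the one-step law and the Markov
property.

More precisely, let $(P_t)_{t\geq0}$ be the transition function of \eqref{Heston}, and suppose
that $(b,\beta)\ne(0,0)$. Let $(Q_t)_{t\geq0}$ be the transition function of any
time-homogeneous Markov process on $[0,\infty)\times\RR$ with right-continuous paths. Then
\[
 Q_1=P_1 \qquad\Longrightarrow\qquad Q_t=P_t\quad\text{for all $t\geq0$,}
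\]
see Theorem \ref{Thm_Heston}. The competing process may have jumps, and its characteristics may
depend on the price. It is not assumed to have moments, densities or a generator of any
particular form. In fact, for odd $N$ the equation $Q^N=P_1$ has exactly one solution among all
Markov kernels. The affine structure of \eqref{Heston} is not the reason for this:
Theorem \ref{Thm_onefactor} gives the same conclusions, for almost every initial state, for
general one-factor stochastic volatility diffusions with an ergodic factor, under a
non-degeneracy and a Lyapunov condition.

Different Markov processes can have the same one-step kernel. This is the non-uniqueness part
of the embedding problem, see Kingman \cite{Kin} and Speakman \cite{Spe}, and it is called
aliasing in econometrics, see Phillips \cite{Phi} and Hansen and Sargent \cite{HanSar} for
linear Gaussian systems. There is no aliasing within the class of reversible processes, see
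Hansen and Scheinkman \cite{HanSch}. This underlies the nonparametric results of Gobet et al.\
\cite{GHR} for scalar diffusions, and of Nickl \cite{Nic} and Alberti et al.\ \cite{ABJN} for
reflected diffusions in divergence form. A\"\i t-Sahalia \cite{Ait} asked whether discrete data
can tell a diffusion from a process with jumps, and gave a criterion for scalar processes based
on total positivity.

The closest argument that needs no assumption on the competitor is the classical one for
matrices: if the eigenvalues are positive and simple, then the real logarithm is unique, see
Culver \cite{Cul}. It does not apply to \eqref{Heston}. The process has no stationary
distribution and is in general not reversible, and the spectrum of $P_1$ is made of curves
which may overlap. A kernel commuting with $P_1$ could therefore exchange different frequencies
of the price variable. Our main task is to show that a Markov root of odd order cannot do so,
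and the classical argument enters only at the very end. We use the Fourier transformed
transition operators of Nagaev \cite{Nag}. Lemma \ref{Lem_Liouville} and the use of the complex
spectral curve are modelled on the Floquet theory of periodic operators, see Kuchment
\cite{Kuc}.

The paper is organized as follows. In Section 2 we introduce the class of kernels to be studied,
recall some results from analysis, and describe the eigenfunctions of these kernels. In
Section 3 we prove that their Markov roots of odd order commute with translations of the price,
and that they are unique under a simplicity condition, see Theorem \ref{Thm_root}. In Section 4
we apply this to the Heston model and to other stochastic volatility models, and we give
examples which mark the limits of the results.

\section{Preliminaries}

We write $\NN$, $\ZZ_+$ and $\RR_+$ for the positive integers, the non-negative integers and
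the non-negative reals. Let $S$ be a Polish space with a Borel probability measure $\pi$. Put
$E:=S\times\RR$ and $m:=\pi\otimes\mathrm{Leb}$; on $E$, ``a.e.'' refers to $m$. For
$z=(y,x)\in E$ and $c\in\RR$, let $z+c:=(y,x+c)$ and $E_c:=S\times[c,c+1]$. Functions on $S$
are also regarded as functions on $E$. The norm of $L^r(\pi)$ is denoted by $\|\cdot\|_r$, and
for a function $g$ on $E$ we put
\[
 \|g\|_{*,r}:=\sup_{c\in\RR}\Bigl(\int_{E_c}|g|^r\,\dd m\Bigr)^{1/r},\qquad r\in\{1,2\}.
\]
The letter $C$ stands for finite constants which may change from line to line.

\begin{Def}
A Markov kernel $Q$ on $E$ is an $N$-th root of a Markov kernel $P$ if
$Q^N(z,\cdot)=P(z,\cdot)$ for all $z\in E$. A transition function is a family $(Q_t)_{t\geq0}$
of Markov kernels such that $Q_{s+t}=Q_sQ_t$, and $t\mapsto Q_tf(z)$ is right-continuous for
all $z$ and all bounded continuous $f$. We call $P$ additive if $P(z+c,A+c)=P(z,A)$ for all
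$z\in E$, $c\in\RR$ and Borel sets $A$.
\end{Def}

In Sections 2 and 3, $P$ is an additive Markov kernel satisfying conditions (A1)--(A3) below.
\begin{itemize}
 \item[(A1)] For every $z\in E$, the measure $P(z,\cdot)$ is equivalent to $m$.
\end{itemize}
Then $P(z,\dd z')=p(y,y',x'-x)\,m(\dd z')$ with a Borel function $p\geq0$. Put
\[
 k_\lambda(y,y'):=\int_\RR\ee^{\lambda x}p(y,y',x)\,\dd x,\qquad
 T(\lambda)f(y):=\int_S k_\lambda(y,y')f(y')\,\pi(\dd y'),
\]
so that $P(\ee^{\lambda x}f)=\ee^{\lambda x}\,T(\lambda)f$.
\begin{itemize}
 \item[(A2)] There is $\lambda_0>0$ such that $T(\lambda)$ is a bounded self-adjoint operator
  on $L^2(\pi)$ for all $\lambda\in[-\lambda_0,\lambda_0]$.
 \item[(A3)] The operator $T(0)$ is compact and injective on $L^2(\pi)$.
\end{itemize}
The following condition is assumed only where it is mentioned. It holds, in particular, if the
eigenvalues of $T(0)$ are simple.
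\begin{itemize}
 \item[(A4)] Every neighbourhood of $0$ contains a real $\lambda$, possibly $\lambda=0$, such
  that all non-zero eigenvalues of $T(\lambda)$ are simple.
\end{itemize}
By (A2), $\pi$ is invariant for $T(0)$, and hence $m$ is invariant for $P$. On the strip
$D:=\{\lambda\in\CC:|\Re\lambda|<\lambda_0\}$ we have
$|k_\lambda|\leq k_{\lambda_0}+k_{-\lambda_0}$, so $T$ is a holomorphic family of bounded
operators on $L^2(\pi)$. By analytic continuation, each $T(\lambda)$ is symmetric with respect
to the bilinear form $\int ff'\,\dd\pi$. For $M>0$, let $K_M$ be the operator with kernel
$k_0\bone_{\{k_{\lambda_0}+k_{-\lambda_0}>M\}}$. Then, everywhere on $S$,
\begin{equation}\label{split}
 T(0)f\leq K_Mf+M\|f\|_1,\qquad f\geq0.
\end{equation}

\begin{Lem}\label{Lem_T}
\begin{enumerate}
 \item[{\rm(i)}] For each $r\in(1,\infty)$, the norm of $K_M$ on $L^r(\pi)$ tends to $0$ as
  $M\to\infty$.
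 \item[{\rm(ii)}] $T(\lambda)$ is compact for $\lambda\in D$, and $\|T(\ii u)\|\to0$ as
  $u\to\pm\infty$.
 \item[{\rm(iii)}] If $u\in\RR$, $T(\ii u)\varphi=\mu\varphi$, $\varphi\ne0$ and $|\mu|\geq1$,
  then $u=0$, $\mu=1$ and $\varphi$ is constant.
 \item[{\rm(iv)}] For each $\delta>0$ there is $C$ such that $\|\varphi\|_8\leq C\|\varphi\|_2$
  whenever $T(\ii u)\varphi=\mu\varphi$ with $u\in\RR$ and $|\mu|\geq\delta$.
\end{enumerate}
\end{Lem}

\noindent{\bf Proof.}
(i) Let $f\geq0$ and $\|f\|_2\leq1$. For $c>0$ we have
$K_Mf\leq\min(K_Mf,c)+(T(0)f-c)^+$. By compactness of $T(0)$, the $L^2$-norm of the second term
tends to $0$ as $c\to\infty$, uniformly in $f$. The squared norm of the first term is at most
$c\|K_Mf\|_1\leq c\|K_M^*1\|_2$, which tends to $0$ as $M\to\infty$ by dominated convergence.
This settles the case $r=2$. Since $K_M$ is a contraction on $L^1(\pi)$ and on $L^\infty(\pi)$,
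the other cases follow by interpolation.

(ii) The part of $k_\lambda$ on the set $\{k_{\lambda_0}+k_{-\lambda_0}\leq M\}$ is bounded, so
it defines a Hilbert--Schmidt operator. Put $s:=|\Re\lambda|/\lambda_0<1$. By H\"older's
inequality, $|k_\lambda|\leq k_0^{1-s}k_{\pm\lambda_0}^s$, with the sign of $\Re\lambda$, and
the remaining part has norm at most $\|K_M\|^{1-s}\|T(\pm\lambda_0)\|^s$. Hence $T(\lambda)$ is
compact by (i). For $\lambda=\ii u$ and fixed $M$, the Hilbert--Schmidt norm of the first part
tends to $0$ as $u\to\pm\infty$, by the Riemann--Lebesgue lemma and dominated convergence.

(iii) The variance of $\ee^{\ii ux}\varphi$ under $P((y,0),\cdot)$ has $\pi$-integral
$(1-|\mu|^2)\|\varphi\|_2^2\leq0$. By (A1), the function $\ee^{\ii ux}\varphi$ is a.e.\ constant.

(iv) Choose $M$ such that $K_M$ has norm at most $\delta/2$ on $L^2(\pi)$ and on $L^8(\pi)$. By
\eqref{split}, $|\varphi|\leq\delta^{-1}K_M|\varphi|+\delta^{-1}M\|\varphi\|_1$. Iteration gives
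$|\varphi|\leq\delta^{-1}M\|\varphi\|_1\sum_{n\geq0}\delta^{-n}K_M^n1$, and the sum has
$L^8$-norm at most $2$.
\proofend

Next, we recall Rellich's theorem in the form in which it applies to $T$ under (A2) and (A3).

\begin{Thm}{\bf (Kato \cite[Sections II.6 and VII.3]{Kat})}\label{Thm_Rellich}
There are numbers $\vare_k\in(0,\lambda_0)$ and holomorphic functions $\mu_k(\lambda)\in\CC$
and $\varphi_k(\lambda)\in L^2(\pi)$ on the discs $\{|\lambda|<\vare_k\}$, $k=0,1,\ldots$, such
that
\[
 T(\lambda)\varphi_k(\lambda)=\mu_k(\lambda)\varphi_k(\lambda),\qquad
 \mu_k(0)\in\RR\setminus\{0\},
\]
and $(\varphi_k(0))_k$ is an orthonormal basis of $L^2(\pi)$. If $\mu$ is an eigenvalue of
$T(0)$ and $|\lambda|$ is small, then the vectors $\varphi_k(\lambda)$ with $\mu_k(0)=\mu$ form
a basis of the spectral subspace of $T(\lambda)$ belonging to the eigenvalues near $\mu$.
\end{Thm}

We arrange that $\mu_0(0)=1$ and $\varphi_0(0)=1$. By Lemma \ref{Lem_T} (iii) and compactness,
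\begin{equation}\label{gap}
 \sup_{k\geq1}|\mu_k(0)|<1.
\end{equation}
After decreasing $\vare_k$, we may suppose that $|\mu_k|$ and $\|\varphi_k\|_2$ are bounded and
bounded away from $0$. By Lemma \ref{Lem_T} (iv) and H\"older's inequality,
$u\mapsto\varphi_k(\ii u)$ is then continuous in $L^4(\pi)$. We put
\[
 h_{k,u}(y,x):=\ee^{\ii ux}\varphi_k(\ii u)(y),\qquad u\in(-\vare_k,\vare_k),
\]
so that $Ph_{k,u}=\mu_k(\ii u)h_{k,u}$ a.e. The next lemma describes all eigenfunctions of $P$
which do not grow in $x$.

\begin{Lem}\label{Lem_Liouville}
For $\mu\in\CC\setminus\{0\}$, the set $\Theta(\mu):=\{v\in\RR:\mu\in\spec T(\ii v)\}$ is
finite. If $\|g\|_{*,2}<\infty$ and $Pg=\mu g$ a.e., then
$g=\sum_{v\in\Theta(\mu)}\ee^{\ii vx}g_v$ a.e., where $g_v\in L^2(\pi)$ and
$T(\ii v)g_v=\mu g_v$.
\end{Lem}

\noindent{\bf Proof.}
By Lemma \ref{Lem_T} (ii), the set $\Theta(\mu)$ is bounded, and by the analytic Fredholm
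theorem it has no accumulation point.

Let $\psi$ and $\psi'$ be supported in $E_c$ and $E_{c'}$, respectively. Only price increments
of modulus at least $|c-c'|-1$ contribute to $\int|\psi|\,P|\psi'|\,\dd m$. So the
Cauchy--Schwarz inequality in $x$ and (A2) give
\[
 \int|\psi|\,P|\psi'|\,\dd m\leq C\ee^{-\lambda_0|c-c'|}\|\psi\|_{L^2(m)}\|\psi'\|_{L^2(m)}.
\]
Consequently, $\int\psi\,Pg\,\dd m=\int(P^\top\psi)\,g\,\dd m$ if the $L^2$-norms of $\psi$ on
the sets $E_c$, $c\in\ZZ$, are summable. Here $P^\top$ is the integral operator with the
transposed density, for which $P^\top(\ee^{-\ii vx}f)=\ee^{-\ii vx}\,T(\ii v)f$. For
$f\in L^2(\pi)$ and $\chi\in C_c^\infty(\RR\setminus\Theta(\mu))$, take
\[
 \psi(\cdot,x):=\int_\RR\chi(v)\ee^{-\ii vx}(\mu-T(\ii v))^{-1}f\,\dd v,
\]
which is a rapidly decreasing $L^2(\pi)$-valued function of $x$. We obtain
\[
 0=\int\psi\,(\mu-P)g\,\dd m
  =\int_\RR\Bigl(\int_\RR\chi(v)\ee^{-\ii vx}\,\dd v\Bigr)
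    \Bigl(\int_S f(y)g(y,x)\,\pi(\dd y)\Bigr)\dd x.
\]
Thus the Fourier transform of $x\mapsto\int f g(\cdot,x)\,\dd\pi$ is supported in
$\Theta(\mu)$. This function is therefore a combination of $\ee^{\ii vx}$, $v\in\Theta(\mu)$,
with polynomial coefficients. Its $L^2$-norms on unit intervals are at most
$\|f\|_2\|g\|_{*,2}$. Hence the coefficients are constants, bounded by the same number. They
are linear in $f$, so they have the form $\int fg_v\,\dd\pi$ with $g_v\in L^2(\pi)$. As
$L^2(\pi)$ is separable, this gives the representation of $g$. Substituting it into $Pg=\mu g$
yields $T(\ii v)g_v=\mu g_v$.
\proofend

We also need a small set. By (A1) and Meyn and Tweedie \cite[Theorem 5.2.1]{MT}, there are
$\ell\in\NN$, $\delta_0>0$ and a Borel set $H\subset E_0$ with $m(H)>0$ such that the density
of $P^\ell$ is at least $\delta_0$ on $H\times H$. By additivity,
\begin{equation}\label{minor}
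 P^\ell(z,\cdot)\geq\delta_0\,m(\,\cdot\,\cap(H+c)),\qquad z\in H+c,\quad c\in\RR.
\end{equation}
Let $J$ be the set of those $y\in S$ for which $\{x:(y,x)\in H\}$ has Lebesgue measure at least
$m(H)/2$. Then $\pi(J)>0$, and
\begin{equation}\label{cover}
 \bone_{J\times[c,c+1]}\leq\frac{2}{m(H)}\int_{c-1}^{c+1}\bone_{H+c'}\,\dd c',\qquad c\in\RR.
\end{equation}

Finally, we recall some facts from complex analysis. By a curve in a domain of $\CC^2$ we mean
a non-empty closed analytic subset of pure dimension one. The last assertion of (ii) below is
Vesentini's theorem for the companion matrix.

\begin{Thm}{\bf (Chirka \cite[Chapter 1]{Chi}, Ransford \cite[Chapters 3 and 6]{Ran})}
\label{Thm_curves}
\begin{enumerate}
 \item[{\rm(i)}] Every curve is a countable union of irreducible curves. An irreducible curve
  which meets another curve in an uncountable set is contained in it.
 \item[{\rm(ii)}] If $\Delta$ is a disc, then a bounded curve in $\Delta\times\CC$ is the zero
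  set of a monic polynomial in the second variable with coefficients holomorphic on $\Delta$.
  The logarithm of the largest modulus of its roots is subharmonic on $\Delta$.
 \item[{\rm(iii)}] If a subharmonic function on a domain is not identically $-\infty$, then it
  is finite at Lebesgue almost every point of each line segment in the domain.
\end{enumerate}
\end{Thm}

\section{Markov roots of additive kernels}

A root of $P$ is not assumed to preserve $m$ or to act on any $L^r$ space. Our first lemma
provides a substitute which is uniform in the price.

\begin{Lem}\label{Lem_bound}
Let $Q$ be an $N$-th root of $P$, and let $R:=Q^j$, where $1\leq j\leq N$.
\begin{enumerate}
 \item[{\rm(i)}] If $m(A)=0$, then $R\bone_A=0$ a.e.
 \item[{\rm(ii)}] If $g\geq0$ and $Pg<\infty$ a.e., then $Rg<\infty$ a.e.
 \item[{\rm(iii)}] For each $r\in(1,\infty)$ there is $C$ such that
  $\|Rf\|_{*,1}\leq C\|f\|_r$ for all non-negative $f\in L^r(\pi)$.
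\end{enumerate}
\end{Lem}

\noindent{\bf Proof.}
With $R':=Q^{N-j}$ we have $RR'=R'R=P$ and $RP=PR$.

(i) By (A1), $P\bone_A=0$ everywhere. Hence $PR\bone_A=RP\bone_A=0$, and (A1) gives the claim.

(ii) Let $A:=\{Rg=\infty\}$. Since $R'Rg=Pg<\infty$ a.e., we have $R'\bone_A=0$ a.e. By (i),
$P\bone_A=RR'\bone_A=0$ a.e., so $m(A)=0$.

(iii) It is enough to prove, for every $r\in(1,\infty)$, that
\begin{equation}\label{tail}
 m(E_c\cap\{Rf>t\})\leq C\,\frac{(\log t)^2}{t},\qquad
 c\in\RR,\quad t\geq2,\quad f\geq0,\quad\|f\|_r\leq1.
\end{equation}
Indeed, one can then take $s\in(1,r)$, apply \eqref{tail} to $f^s\in L^{r/s}(\pi)$, and use
$Rf\leq(Rf^s)^{1/s}$.

Put $d:=\delta_0m(H)/2\leq1/2$. By Lemma \ref{Lem_T} (i), we can choose $M$ such that
$K:=T(0)^{\ell-1}K_M$ has norm at most $d/2$ on $L^r(\pi)$. The function
$V:=\sum_{n\geq0}d^{-n}K^nf$ satisfies $f\leq V$, $\|V\|_r\leq2$ and $KV\leq dV$. By
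\eqref{split}, $P^\ell V\leq dV+2M$ everywhere. Let $F:=RV$, which is finite a.e.\ by (ii).
Since $R$ is a Markov kernel commuting with $P$,
\begin{equation}\label{drift}
 P^\ell F\leq dF+2M,\qquad\text{and hence}\qquad P^{\ell n}F\leq F+4M,\quad n\in\ZZ_+.
\end{equation}
By \eqref{minor}, we get $\delta_0\int_{H+c}F\,\dd m\leq dF(z)+2M$ for $z\in H+c$. Thus the
integral is finite. Averaging over $z\in H+c$ and using the choice of $d$, we see that it is at
most $4M/\delta_0$. By \eqref{cover},
\begin{equation}\label{local}
 \sup_{c\in\RR}\int_{J\times[c,c+1]}F\,\dd m\leq C.
\end{equation}

It remains to pass from $J$ to $S$. Let $Z_i=(Y_i,X_i)$, $i\in\ZZ_+$, be the chain with kernel
$P^\ell$. Write $\PP_m$ and $\PP_\pi$ for its laws with initial measures $m$ and
$\pi\otimes\delta_{\{0\}}$, respectively. For $L>0$ and $n\in\NN$, let $A_n$ be the event that
either $Y_i\notin J$ for all $i\leq n$, or $|X_n-X_i|>Ln$ for some $i\leq n$. By \eqref{gap}
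and $\pi(J)>0$, the operator $\varphi\mapsto T(0)^\ell(\bone_{S\setminus J}\varphi)$ has norm
less than $1$ on $L^2(\pi)$. By (A2), $\EE_\pi\ee^{\lambda_0|X_n-X_i|}\leq2C^n$. Hence, for $L$
large enough, $\PP_\pi(A_n)\leq Cq^n$ with some $q<1$. The event $A_n$ is invariant under
translations of the price, so integration over $X_0$ gives
$\PP_m(A_n\cap\{Z_n\in E_c\})=\PP_\pi(A_n)$.

On $\{Z_n\in E_c\}\setminus A_n$, some $Z_i$ with $i\leq n$ lies in
$J_n:=J\times[c-Ln,c+1+Ln]$. By the invariance of $m$, \eqref{drift} and \eqref{local},
\begin{align*}
 m(E_c\cap\{F>t\})&=\PP_m(Z_n\in E_c,\ F(Z_n)>t)\\
 &\leq Cq^n+\frac1t\sum_{i=0}^n\int_{J_n}P^{\ell(n-i)}F\,\dd m
  \leq Cq^n+\frac{Cn^2}{t}.
\end{align*}
Since $Rf\leq F$, the choice $n=\lceil\log t/\log(1/q)\rceil$ proves \eqref{tail}.
\proofend

The next lemma will prevent a root from shifting the frequency of the price variable.

\begin{Lem}\label{Lem_shift}
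Let $\theta\in\RR\setminus\{0\}$. There are at most countably many $u\in\RR$ such that
$T(\ii u)$ and $T(\ii(u+\theta))$ have a common non-zero eigenvalue.
\end{Lem}

\noindent{\bf Proof.}
Consider
\[
 \Sigma:=\{(\lambda,\mu)\in D\times(\CC\setminus\{0\}):\mu\in\spec T(\lambda)\}.
\]
This set is closed in $D\times(\CC\setminus\{0\})$. Near each of its points it is the zero set
of the characteristic polynomial of $T(\lambda)$ on a finite dimensional spectral subspace, and
this polynomial depends holomorphically on $\lambda$. Hence $\Sigma$ is a curve.

First, we show that every irreducible curve $\Gamma\subset\Sigma$ coincides with its complex
conjugate $\overline\Gamma:=\{(\overline\lambda,\overline\mu):(\lambda,\mu)\in\Gamma\}$. Put
\[
 r_\Gamma(\lambda):=\max\{|\mu|:(\lambda,\mu)\in\Gamma\},\qquad\lambda\in D,
\]
with $\max\emptyset:=0$. Since $\Gamma$ is closed and the spectra are bounded, $r_\Gamma$ is
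upper semicontinuous. Suppose that $r_\Gamma(\lambda_1)>0$. Choose
$\delta\in(0,r_\Gamma(\lambda_1))$ and a disc $\Delta$ around $\lambda_1$ such that
$T(\lambda)$ has no eigenvalue of modulus $\delta$ for $\lambda\in\Delta$. Then
$\Gamma\cap(\Delta\times\{|\mu|>\delta\})$ is a bounded curve in $\Delta\times\CC$, so
$\log r_\Gamma$ is subharmonic on $\Delta$ by Theorem \ref{Thm_curves} (ii). At the zeros of
$r_\Gamma$ the sub-mean value inequality is trivial. Thus $\log r_\Gamma$ is subharmonic on
$D$. By Theorem \ref{Thm_curves} (iii), $\Gamma$ has uncountably many points $(\lambda,\mu)$
with real $\lambda$. At these points $\mu$ is also real, by (A2). So the irreducible curves
$\Gamma$ and $\overline\Gamma$ meet in an uncountable set, and they coincide.

Now suppose that the assertion fails. Then uncountably many points $(\ii u,\mu)\in\Sigma$, with
$u\in\RR$, satisfy $(\ii u+\ii\theta,\mu)\in\Sigma$, and some irreducible curve
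$\Gamma\subset\Sigma$ contains uncountably many of them. By Theorem \ref{Thm_curves} (i), the
irreducible curve $\Gamma+(\ii\theta,0)$ is contained in $\Sigma$. Applying the first part to
both curves, we get
\[
 \Gamma+(\ii\theta,0)=\overline{\Gamma+(\ii\theta,0)}=\Gamma-(\ii\theta,0).
\]
So $\Gamma$ is invariant under translation by $(2\ii\theta,0)$. Hence a fixed $\mu\ne0$ is an
eigenvalue of $T(\ii(u+2n\theta))$ for some $u\in\RR$ and all $n\in\NN$. This contradicts
Lemma \ref{Lem_T} (ii).
\proofend

Although $\vare_k$ may tend to $0$, the functions $h_{k,u}$ suffice to determine a root.

\begin{Lem}\label{Lem_complete}
Let $Q$ and $Q'$ be $N$-th roots of $P$. Suppose that, for each $k$, we have
$Qh_{k,u}=Q'h_{k,u}$ a.e.\ for all $u$ in a neighbourhood of $0$. Then
$Q(z,\cdot)=Q'(z,\cdot)$ for a.e.\ $z$.
\end{Lem}

\noindent{\bf Proof.}
By (A2) and Lemma \ref{Lem_bound} (ii), the function $(Q+Q')\ee^{\lambda_0|x|}$ is finite a.e.
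Let $A$ be a Borel subset of some $E_c$ on which it is bounded, and put
$\nu:=\int_A(Q(z,\cdot)-Q'(z,\cdot))\,m(\dd z)$. Then
$\int\ee^{\lambda_0|x|}\,\dd|\nu|<\infty$, and Lemma \ref{Lem_bound} (iii) with $r=3/2$ gives
$\int|f|^{4/3}\,\dd|\nu|\leq C\|f\|_2^{4/3}$ for $f\in L^2(\pi)$. By H\"older's inequality,
\[
 \Lambda_\lambda(f):=\int_E\ee^{\lambda x}f(y)\,\nu(\dd y,\dd x),\qquad
 |\Re\lambda|<\lambda_0/4,
\]
is a holomorphic family of bounded linear functionals on $L^2(\pi)$. For each $k$, we have
$\Lambda_{\ii u}(\varphi_k(\ii u))=0$ for small real $u$. If the family were not identically
zero, then its first non-zero Taylor coefficient at $0$ would annihilate the basis
$(\varphi_k(0))_k$, which is impossible. Hence $\Lambda_{\ii u}=0$ for all $u\in\RR$, and so
$\nu=0$. Since $A$ is arbitrary and the Borel $\sigma$-algebra of $E$ is countably generated,
the assertion follows.
\proofend

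Now we can prove the result on which all our applications rest.

\begin{Thm}\label{Thm_root}
Let $P$ be an additive Markov kernel satisfying {\rm(A1)--(A3)}, let $N$ be odd, and let $Q$ be
an $N$-th root of $P$.
\begin{enumerate}
 \item[{\rm(i)}] For every $c\in\RR$, we have $Q(z+c,\,\cdot+c)=Q(z,\cdot)$ for a.e.\ $z$.
 \item[{\rm(ii)}] If {\rm(A4)} holds and $Q'$ is another $N$-th root of $P$, then
  $Q(z,\cdot)=Q'(z,\cdot)$ for a.e.\ $z$.
\end{enumerate}
\end{Thm}

\noindent{\bf Proof.}
By Jensen's inequality and Lemma \ref{Lem_bound} (iii) with $r=2$,
\begin{equation}\label{L4}
 \|Q|f|\|_{*,2}^2\leq\|Q|f|^2\|_{*,1}\leq C\|f\|_4^2,\qquad f\in L^4(\pi).
\end{equation}
Lemma \ref{Lem_bound} also justifies the use of Fubini's theorem when $P$ and powers of $Q$ are
applied to $h_{k,u}$. Therefore $\|Qh_{k,u}\|_{*,2}<\infty$ and
$P(Qh_{k,u})=\mu_k(\ii u)Qh_{k,u}$ a.e., so Lemma \ref{Lem_Liouville} applies to $Qh_{k,u}$.

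\smallskip
{\em Step 1.} We show that the price increments under $Q$ are tight, uniformly in the initial
price. Precisely, with
\[
 \omega_u(z):=\int_E|\ee^{\ii u(x'-x)}-1|^2\,Q(z,\dd z')
  =2\Re\bigl(1-\ee^{-\ii ux}Q(\ee^{\ii ux})(z)\bigr),
\]
we claim that
\begin{equation}\label{tight}
 \|\omega_u\|_{*,1}\to0\qquad\text{as $u\to0$.}
\end{equation}
Since $\omega_u=\omega_{-u}$, we may take $u>0$. By \eqref{gap}, there is $\vare>0$ such that,
for $|v|\leq\vare$, the spectrum of $T(\ii v)$ consists of the simple eigenvalue
$\mu_0(\ii v)$ and of a part lying in a fixed disc of radius less than $1$ around $0$. The
function $v\mapsto|\mu_0(\ii v)|^2$ is even and real analytic, and by Lemma \ref{Lem_T} (iii)
it has a strict maximum at $0$. So we may suppose that it is strictly decreasing on
$[0,\vare]$. For $|v|\geq\vare$ the spectral radius of $T(\ii v)$ is bounded away from $1$, by
Lemma \ref{Lem_T} (ii), (iii) and upper semicontinuity. It follows that
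$\Theta(\mu_0(\ii u))\subset\{u,-u\}$ for small $u>0$. Writing $h_u:=h_{0,u}$, we obtain from
Lemma \ref{Lem_Liouville} that
\[
 Qh_u=\xi_uh_u+\eta_u\overline{h_u}\qquad\text{a.e., with some $\xi_u,\eta_u\in\CC$.}
\]
Thus $Q$ acts on the two-dimensional space spanned by $h_u$ and $\overline{h_u}$, with
determinant $|\xi_u|^2-|\eta_u|^2$. The $N$-th power of this determinant is
$|\mu_0(\ii u)|^2$. Since $N$ is odd,
\begin{equation}\label{det}
 |\xi_u|^2-|\eta_u|^2\to1\qquad\text{as $u\downarrow0$.}
\end{equation}
On the other hand, $|Qh_u|\leq1+Q|\varphi_0(\ii u)-1|$, so $\|Qh_u\|_{*,2}\leq1+o(1)$ by
\eqref{L4}. Choose $c=c(u)$ such that
$|\xi_u\ee^{\ii uc}+\eta_u\ee^{-\ii uc}|=|\xi_u|+|\eta_u|$. The $L^2$-norm of
$h_u-\ee^{\ii uc}$ on $E_c$ does not depend on $c$ and tends to $0$. Hence
$\|Qh_u\|_{*,2}\geq(|\xi_u|+|\eta_u|)(1-o(1))$. Together with \eqref{det}, this gives
$\eta_u\to0$.

On the fixed set $E_0$, both $h_u$ and $Qh_u$ tend to $1$ in $L^2$, by \eqref{L4} and dominated
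convergence. Therefore $\xi_u\to1$, and $\|Qh_u-h_u\|_{*,2}\to0$. Using \eqref{L4} once more,
we get $\|Q(\ee^{\ii ux})-\ee^{\ii ux}\|_{*,2}\to0$, which implies \eqref{tight}.

\smallskip
{\em Step 2.} We prove (i). Fix $k$, and put $F_u:=\ee^{-\ii ux}Qh_{k,u}$ for $|u|<\vare_k$. By
the Cauchy--Schwarz inequality,
\[
 |F_u-F_{u'}|\leq Q|\varphi_k(\ii u)-\varphi_k(\ii u')|
  +\omega_{u-u'}^{1/2}\bigl(Q|\varphi_k(\ii u')|^2\bigr)^{1/2}.
\]
By \eqref{L4} and \eqref{tight}, the map $u\mapsto F_u$ is continuous in the norm
$\|\cdot\|_{*,1}$. By Lemma \ref{Lem_Liouville}, $F_u$ is a finite sum
\[
 F_u=\sum_{\theta\in\RR}\ee^{\ii\theta x}g_\theta(u),\qquad\text{where}\qquad
 T(\ii(u+\theta))g_\theta(u)=\mu_k(\ii u)g_\theta(u).
\]
Here $g_\theta(u)=\lim_{n\to\infty}n^{-1}\int_0^n\ee^{-\ii\theta x}F_u(\cdot,x)\,\dd x$, so
\[
 \|g_\theta(u)-g_\theta(u')\|_1\leq\|F_u-F_{u'}\|_{*,1}.
\]
Hence, for each fixed $\theta$, the set $\{u:g_\theta(u)\ne0\}$ is open. For $\theta\ne0$ it is
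also countable, by Lemma \ref{Lem_shift}, so it is empty. Consequently,
\begin{equation}\label{diag}
 Qh_{k,u}=\ee^{\ii ux}g_0(u)\quad\text{a.e.},\qquad T(\ii u)g_0(u)=\mu_k(\ii u)g_0(u),
 \qquad|u|<\vare_k.
\end{equation}
Since $P$ is additive, $Q'(z,A):=Q(z+c,A+c)$ is also an $N$-th root of $P$. By \eqref{diag},
$Q'h_{k,u}(z)=\ee^{-\ii uc}Qh_{k,u}(z+c)=Qh_{k,u}(z)$ a.e. Now (i) follows from
Lemma \ref{Lem_complete}.

\smallskip
{\em Step 3.} We prove (ii). By (A4), no two of the functions $\mu_j$ coincide near $0$. So, by
Theorem \ref{Thm_Rellich}, the eigenvalue $\mu_k(\lambda)$ is simple for all small
$\lambda\ne0$. For real $\lambda$ the operator $T(\lambda)$ is real, hence
$\overline{\varphi_k(\lambda)}$ is proportional to $\varphi_k(\lambda)$ for small real
$\lambda\ne0$. Letting $\lambda\to0$, we see that $\varphi_k(0)$ is a multiple of a real
function.

By \eqref{diag}, $g_0(u)=\zeta_k(u)\varphi_k(\ii u)$ with some $\zeta_k(u)\in\CC$ for small
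$u\ne0$. Since $g_0$ is continuous in $L^1(\pi)$, this also holds at $u=0$, and $\zeta_k$ is
continuous. Thus $Qh_{k,u}=\zeta_k(u)h_{k,u}$ a.e.\ and $\zeta_k(u)^N=\mu_k(\ii u)$. As $Q$ maps
real functions to real functions, $\zeta_k(0)$ is the unique real $N$-th root of $\mu_k(0)$.
Therefore the continuous function $\zeta_k$ is determined near $0$ by $P$ and $N$ alone. An
application of Lemma \ref{Lem_complete} finishes the proof.
\proofend

\begin{Rem}\label{Rem_semigroup}
Uniqueness of the roots of odd order implies uniqueness of the transition function. Indeed, let
$(P_t)$ and $(Q_t)$ be transition functions with $P_1=Q_1=P$, and suppose (A1)--(A4). By
Theorem \ref{Thm_root} (ii) and Lemma \ref{Lem_bound} (i), outside a single null set we have
$Q_{j/N}(z,\cdot)=P_{j/N}(z,\cdot)$ for all $j\in\NN$ and all odd $N$. By right-continuity,
$Q_t(z,\cdot)=P_t(z,\cdot)$ for the same $z$ and all $t\geq0$.
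\proofend
\end{Rem}

\section{Identification based on discrete time observations}

In a stochastic volatility model with leverage, the operators $T(\lambda)$ need not be
self-adjoint. We restore the symmetry by a change of variables $(y,x)\mapsto(y,x-G(y))$ with a
continuous function $G$. Such a map preserves $m$, and it carries roots into roots and
transition functions into transition functions. After this change we use the following lemma.

\begin{Lem}\label{Lem_model}
Let $Y$ be a Markov process on $S$ with continuous paths, reversible with respect to $\pi$,
whose transition probabilities at positive times are all equivalent to $\pi$. Let $g$ and
$v\geq0$ be continuous functions with $v>0$ $\pi$-a.e. Suppose that, given $Y$, the increment
$X_1-X_0$ is normal with mean $\int_0^1g(Y_t)\,\dd t$ and variance $\int_0^1v(Y_t)\,\dd t$.
Suppose also that there are continuous functions $\phi>0$ and $U$ such that
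$|g|+v\leq C(U+C)$ for some $C>0$, and $\phi(Y_t)\exp(\int_0^tU(Y_s)\,\dd s)$ is a local
martingale for every initial state. Then the unit time kernel $P$ of $(Y,X)$ satisfies
{\rm(A1)} and {\rm(A2)}.
\end{Lem}

\noindent{\bf Proof.}
The conditional variance is positive almost surely. So $P(z,A)=0$ holds if and only if the
section of $A$ at $Y_1$ is a Lebesgue null set almost surely, that is, if and only if $m(A)=0$.
For real $\lambda$,
\[
 T(\lambda)f(y)=\EE_y\Bigl[\exp\Bigl(\int_0^1\bigl(\lambda g+\tfrac12\lambda^2v\bigr)(Y_t)\,
  \dd t\Bigr)f(Y_1)\Bigr],
\]
and by reversibility the kernel of this operator is symmetric. If $|\lambda|$ is small, then
$\lambda g+\lambda^2v/2\leq U+C$. A positive local martingale is a supermartingale, so
$T(\lambda)\phi\leq\ee^C\phi$. By Schur's test, $\|T(\lambda)\|\leq\ee^C$.
\proofend

\begin{Thm}\label{Thm_Heston}
Let $a,\sigma_1,\sigma_2>0$, $b,\alpha,\beta\in\RR$ and $\varrho\in(-1,1)$, and suppose that
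$(b,\beta)\ne(0,0)$. Let $(P_t)_{t\geq0}$ be the transition function of \eqref{Heston} on
$\RR_+\times\RR$.
\begin{enumerate}
 \item[{\rm(i)}] For every odd $N$, the only $N$-th root of $P_1$ is $P_{1/N}$.
 \item[{\rm(ii)}] If $(Q_t)_{t\geq0}$ is a transition function on $\RR_+\times\RR$ with
  $Q_1=P_1$, then $Q_t=P_t$ for all $t\geq0$.
\end{enumerate}
\end{Thm}

\noindent{\bf Proof.}
Part (ii) follows from (i) by right-continuity. Replacing $X$ by
$X-\varrho\sigma_2Y/\sigma_1$, we obtain a Heston model with zero correlation, in which
$\alpha$, $\beta$ and $\sigma_2$ are replaced by $\alpha-a\varrho\sigma_2/\sigma_1$,
$\beta-b\varrho\sigma_2/\sigma_1$ and $\sigma_2\sqrt{1-\varrho^2}$. The condition
$(b,\beta)\ne(0,0)$ is preserved. So we may suppose that $\varrho=0$. Let $Q^N=P_1$ with $N$
odd.

\smallskip
{\em The case $b>0$.} Let $\pi$ be the Gamma distribution with shape $2a/\sigma_1^2$ and rate
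$2b/\sigma_1^2$. We use the classical facts that $Y$ is reversible with respect to $\pi$, that
its transition probabilities are equivalent to $\pi$, and that $T(0)$ has the Laguerre
polynomials as a complete system of eigenfunctions, with eigenvalues $\ee^{-kb}$, $k\in\ZZ_+$;
see Cox et al.\ \cite{CIR} and Bakry et al.\ \cite[Section 2.7]{BGL}. Thus (A3) and (A4) hold.
By It\^o's formula, Lemma \ref{Lem_model} applies with
\[
 g(y)=\alpha-\beta y,\qquad v(y)=\sigma_2^2y,\qquad\phi(y)=\ee^{by/\sigma_1^2},\qquad
 U(y)=\frac{b^2y-2ab}{2\sigma_1^2}.
\]
By Theorem \ref{Thm_root} (ii), $Q(z,\cdot)=P_{1/N}(z,\cdot)$ for a.e.\ $z$. By (A1), it follows
that $QP_1=P_1Q=P_1P_{1/N}=P_{1/N}P_1$ everywhere. So, for any fixed $z$, the signed measure
$\nu:=Q(z,\cdot)-P_{1/N}(z,\cdot)$ satisfies $\nu P_1=0$.

For $u\in\RR$ and $\Re w<0$, the affine transform formula of Duffie et al.\ \cite{DFS} reads
\[
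 P_1(\ee^{\ii ux+wy})=\exp\{\ii ux+\Psi(u,w)y+\Phi(u,w)\},\qquad\Re\Psi(u,w)\leq0,
\]
where $\Psi(u,\cdot)$ is the time one map of a Riccati equation. This map is holomorphic and
injective, so its range is open. Hence $\int\ee^{\ii ux+w'y}\,\dd\nu$ vanishes for $w'$ in an
open subset of the left half-plane, and therefore in the whole half-plane. Thus $\nu=0$.

\smallskip
{\em The case $b\leq0$.} Let $(b^*,\beta^*)$ be the positive multiple of $(a,\alpha)$ for which
\begin{equation}\label{ellipse}
 \frac{(b^*)^2}{\sigma_1^2}+\frac{(\beta^*)^2}{\sigma_2^2}
 =\frac{b^2}{\sigma_1^2}+\frac{\beta^2}{\sigma_2^2}.
\end{equation}
Then $b^*>0$ and $\alpha-\beta^*a/b^*=0$. Put
\[
 w:=\frac{b-b^*}{\sigma_1^2},\qquad\lambda:=\frac{\beta-\beta^*}{\sigma_2^2},\qquad
 \kappa:=aw+\alpha\lambda,\qquad h(y,x):=\ee^{wy+\lambda x}.
\]
By \eqref{ellipse} and It\^o's formula, $\ee^{-\kappa t}h(Y_t,X_t)/h(Y_0,X_0)$ is the stochastic
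exponential of $\int_0^t\sqrt{Y_s}\,(w\sigma_1\,\dd W_s+\lambda\sigma_2\,\dd B_s)$. Such an
exponential of a continuous affine process is a true martingale, see Kallsen and Muhle-Karbe
\cite{KM}. By Girsanov's theorem,
\[
 \widetilde P_t(z,\dd z'):=\ee^{-\kappa t}\frac{h(z')}{h(z)}P_t(z,\dd z')
\]
is the transition function of the Heston model with $(b,\beta)$ replaced by $(b^*,\beta^*)$.
Write $P:=\widetilde P_1$, and use the notation of Section 2 for this kernel. The non-negative
kernel $\widetilde Q(z,\dd z'):=\ee^{-\kappa/N}h(z')Q(z,\dd z')/h(z)$ satisfies
$\widetilde Q^N=P$. If we show that it is a Markov kernel, then
$\widetilde Q=\widetilde P_{1/N}$ by the first case, and hence $Q=P_{1/N}$.

The function $F:=\widetilde Q1$ takes values in $(0,\infty]$, and $PF=F$. It is finite at some
point, since $\widetilde Q^{N-1}F=1$, and hence it is finite a.e.\ by (A1). We prove that it is
constant, using the recurrence argument of Chung and Ornstein \cite{ChuOrn}. For $M>0$, put
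$F_M:=\min(F,M)$ and $f:=F_M-PF_M\geq0$. Then $\sum_{n\geq0}P^nf\leq M$.

Suppose that $m(f>0)>0$. By (A1) and \eqref{minor}, $P^{\ell+1}f$ dominates a positive multiple
of $\bone_H$, so $\sum_{n\geq0}P^n\bone_H$ is bounded. By additivity and \eqref{cover},
\begin{equation}\label{green}
 \sum_{n\geq0}P^n\bone_{J\times[-L,L]}\leq C(L+1),\qquad L>0.
\end{equation}
Under the transformed law, the ergodic theorem \cite[Theorem 2.4]{BPS} and the strong law for
continuous martingales give, almost surely,
\[
 \frac{X_n}{n}\to\alpha-\frac{\beta^*a}{b^*}=0,\qquad
 \frac1n\sum_{i=0}^{n-1}\bone_J(Y_i)\to\pi(J)>0.
\]
Taking $L=\vare n$ in \eqref{green}, dividing by $n$ and using Fatou's lemma, we get
$\pi(J)\leq C\vare$ for all $\vare>0$, a contradiction.

Thus $PF_M=F_M$ a.e. If $m(F>M)>0$, then $PF_M(z)=M$ for some $z$, and $F\geq M$ a.e.\ by (A1).
As $M$ is arbitrary, $F$ is a.e.\ equal to a constant, and then everywhere, since $F=PF$. The
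$N$-th power of this constant is $\widetilde Q^N1=1$. Hence $\widetilde Q$ is a Markov kernel.
\proofend

The equation $Q_1=P_1$ concerns all initial states. For a competitor with the Feller property,
the law of two observations from one initial state is enough.

\begin{Cor}
Under the conditions of Theorem \ref{Thm_Heston}, let $(Q_t)_{t\geq0}$ be a transition function
such that $Q_1f$ is continuous for all bounded continuous $f$. Suppose that, for one initial
state, the observations at times $1$ and $2$ have the same joint law under $(Q_t)$ and $(P_t)$.
Then $Q_t=P_t$ for all $t\geq0$.
\end{Cor}

\noindent{\bf Proof.}
As the preceding proof shows, the law of the first observation is equivalent to Lebesgue
measure on $\RR_+\times\RR$. Hence $Q_1(z,\cdot)=P_1(z,\cdot)$ on a dense set of states. Both
sides are weakly continuous in $z$, so $Q_1=P_1$, and Theorem \ref{Thm_Heston} applies.
\proofend

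Next, we turn to the general one-factor model
\begin{align}\label{onefactor}
 \begin{cases}
  \dd Y_t=b_1(Y_t)\,\dd t+\sigma(Y_t)\,\dd W_t,\\
  \dd X_t=b_2(Y_t)\,\dd t+s_1(Y_t)\,\dd W_t+s_2(Y_t)\,\dd B_t,
 \end{cases}\qquad t\geq0,
\end{align}
whose coefficients are continuously differentiable functions on an open interval $S$, with
$\sigma>0$. Let $\cA f:=\frac12\sigma^2f''+b_1f'$, let $G$ be a primitive of $s_1/\sigma$, and
put $g:=b_2-\cA G$.

\begin{Thm}\label{Thm_onefactor}
Suppose that $Y$ stays in $S$ and is positive recurrent, and that $s_2\ne0$ Lebesgue almost
everywhere. Suppose also that there is a positive $\phi\in C^2(S)$ such that
\begin{equation}\label{Lyapunov}
 U:=-\frac{\cA\phi}{\phi}\to\infty\qquad\text{and}\qquad|g|+s_2^2=O(U)
 \qquad\text{at both ends of $S$.}
\end{equation}
Let $(P_t)_{t\geq0}$ be the transition function of \eqref{onefactor}. Then, for odd $N$, every
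$N$-th root of $P_1$ agrees with $P_{1/N}$ at Lebesgue almost every initial state. If
$(Q_t)_{t\geq0}$ is any transition function on $S\times\RR$ with $Q_1=P_1$, then, for Lebesgue
almost every $z$, we have $Q_t(z,\cdot)=P_t(z,\cdot)$ for all $t\geq0$.
\end{Thm}

\noindent{\bf Proof.}
Let $\pi$ be the normalized speed measure of $Y$; it is equivalent to Lebesgue measure on $S$.
The process $Y$ has a positive symmetric transition density with respect to $\pi$, see It\^o
and McKean \cite[Section 4.11]{IM}. By It\^o's formula,
\[
 \dd(X_t-G(Y_t))=g(Y_t)\,\dd t+s_2(Y_t)\,\dd B_t.
\]
So Lemma \ref{Lem_model}, with $v=s_2^2$, gives (A1) and (A2) for $(Y,X-G(Y))$.

The Dirichlet form of $Y$ is the closure of $\cE(f,f):=\frac12\int\sigma^2(f')^2\,\dd\pi$,
$f\in C_c^\infty(S)$. Integration by parts yields
\begin{equation}\label{Hardy}
 \int Uf^2\,\dd\pi=\frac12\int\sigma^2\phi'\,(f^2/\phi)'\,\dd\pi\leq\cE(f,f).
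\end{equation}
Since $U$ is bounded from below, the inequality between the outer terms extends to the domain
of $\cE$ by Fatou's lemma. As $U\to\infty$ at both ends, \eqref{Hardy} and the
Arzel\`a--Ascoli theorem show that this domain is compactly embedded in $L^2(\pi)$. Hence
$T(0)=\ee^{\cA}$ is compact and injective, which is (A3).

Suppose that an eigenvalue $-\gamma$ of $\cA$ has two independent real eigenfunctions. Choose
$y_0\in S$ such that $U(y)>\gamma$ for $y\geq y_0$. A non-trivial linear combination $f$ of the
two eigenfunctions vanishes at $y_0$. The function $f_0:=f\bone_{\{y>y_0\}}$ belongs to the
domain of $\cE$, and it is not zero, by uniqueness for the differential equation
$\cA f=-\gamma f$. But
\[
 \cE(f_0,f_0)=\cE(f,f_0)=\gamma\|f_0\|_2^2<\int Uf_0^2\,\dd\pi,
\]
contrary to \eqref{Hardy}. Thus (A4) holds, and the assertions follow from
Theorem \ref{Thm_root} and Remark \ref{Rem_semigroup}.
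\proofend

\begin{Rem}
In the following examples $a,b,c>0$ and $|\varrho|<1$, and the conclusions hold for almost
every initial state.

(i) The Stein--Stein model with leverage has $S=\RR$, $b_1=a-by$, $\sigma=c$,
$b_2=\alpha-\beta y^2$ and $(s_1,s_2)=y\,(\varrho,\sqrt{1-\varrho^2})$. Here $g$ is a polynomial
of degree at most two. For small $\vare>0$, the function $\phi=\ee^{\vare y^2}$ gives
$U\sim2\vare(b-\vare c^2)y^2$, so \eqref{Lyapunov} holds.

(ii) The $3/2$ model has $S=(0,\infty)$, $b_1=y(a-by)$, $\sigma=cy^{3/2}$,
$b_2=\alpha-\beta y$ and $(s_1,s_2)=\sqrt y\,(\varrho,\sqrt{1-\varrho^2})$. Here $g$ is affine.
For small $\vare>0$ and $\phi=y^\vare\ee^{\vare/y}$, the function $U$ is asymptotic to a
positive multiple of $y$ at $\infty$, and of $1/y$ at $0$. So \eqref{Lyapunov} holds.

(iii) Consider independent subcritical Heston models with mean reversion rates
$b^{(1)},\ldots,b^{(n)}$. In the multi-factor Heston model, $Y$ is the vector of their
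variances and $X$ is the sum of their log-prices. After the linear change of variables,
Lemma \ref{Lem_model} applies with a product function $\phi$. The eigenvalues of $T(0)$ are
$\exp(-\sum_jk_jb^{(j)})$, $k_j\in\ZZ_+$. Hence Theorem \ref{Thm_root} (ii) applies if the rates
are linearly independent over the rationals.

(iv) Add to $X$ an independent L\'evy process which has exponential moments near $0$. This
preserves (A1), and for small real $\lambda$ it multiplies $T(\lambda)$ by a positive number.
So (A1)--(A4) are preserved. In particular, Theorem \ref{Thm_root} covers the subcritical Bates
model.
\proofend
\end{Rem}

\begin{Rem}
Condition (A4) cannot be omitted, and observing the price can remove aliasing which is present
in the factors. Let $S=\RR^2$, $c_1,c_2>0$, and
\[
 \dd Y_t=-Y_t\,\dd t+\dd W_t,\qquad
 \dd X_t=\sqrt{c_1Y_{1,t}^2+c_2Y_{2,t}^2}\;\dd B_t,
\]
where $W$ is now two-dimensional. Lemma \ref{Lem_model} applies with $\phi=\ee^{|y|^2/2}$ and
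$U=|y|^2/2-1$, and (A3) holds. Rotating $Y_t$ by the angle $2\pi t$ gives another
time-homogeneous diffusion with the same unit time kernel as $Y$. If $c_1=c_2$, the same is
true for the pair $(Y,X)$.

In general, $T(\lambda)$ is unitarily equivalent to the heat operator of a harmonic oscillator.
Its eigenvalues are
\[
 \exp\bigl\{1-(k_1+\tfrac12)\gamma_1-(k_2+\tfrac12)\gamma_2\bigr\},\qquad
 \gamma_j:=\sqrt{1-c_j\lambda^2},\quad k_1,k_2\in\ZZ_+.
\]
If $c_1\ne c_2$, then $\gamma_1/\gamma_2$ is irrational for some arbitrarily small $\lambda$, so
(A4) holds. Thus, up to a null set of initial states, the pair $(Y,X)$ is determined by its unit
time kernel if and only if $c_1\ne c_2$.
\proofend
\end{Rem}

\begin{Rem}
The order $N$ cannot be even in general. If $\varrho=\alpha=\beta=0$ in \eqref{Heston}, then
$P_{1/2}$ followed by the reflection $x\mapsto-x$ is a second square root of $P_1$. It also
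matters that there is only one price. If two driftless log-prices have the same variance and
independent noises, also independent of the variance, then rotating them by the angle $2\pi t$
leaves the unit time kernel unchanged.

We have not settled the Heston model with $b=\beta=0$, where \eqref{ellipse} has no solution
with $b^*>0$. Our method also leaves open the models for which the exponential moment condition
in (A2) fails, such as those with log-normal volatility.
\proofend
\end{Rem}

\end{document}
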